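# Finding optimal ordered groups in directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed graph segmentation, introduced by Kumpulainen and Tatti, splits the nodes of a graph into a sequence of $k$ groups with small $L_2$ loss on $d$-dimensional features. Suppose that the graph is acyclic, forward edges are free, and backward edges are forbidden. The problem then generalizes both $k$-means and sequence segmentation, each of which is polynomial for fixed $k$ and $d$. We ask whether the generalization is polynomial too, and answer this for every $k\ge3$ and every $d$.

The problem is polynomial for $(k,d)=(3,1)$ and **NP**-hard when $(k-3)d\ge2$. In all remaining cases an input of length $L$ can be solved in time $L^{O(\log L)}$, but not in time $L^{o(\log L/\log\log L)}$ unless the Exponential Time Hypothesis fails. With a single feature, three groups are therefore easy, five are **NP**-hard, and four lie in between.

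## 1 Introduction

Two classical ways of summarizing data by $k$ centroids can be optimized exactly. If the points are unordered, an optimal clustering can be found in polynomial time for fixed $k$ and $d$ [6]. If they form a sequence, an optimal segmentation can be found by dynamic programming [1].

Citation networks and discussion threads are only partially ordered. For such data, Kumpulainen and Tatti [8] proposed directed graph segmentation (DGS), which adds to the $L_2$ loss a penalty $\lambda_f$ for each forward cross edge and $\lambda_b$ for each backward one. For finite penalties that are not both zero and $k\ge3$, they show that even finding the best partition for given centroids is **NP**-hard.

We study the setting $\lambda_f=0$, $\lambda_b=\infty$ on acyclic graphs, which we call DAG-SEG. An edgeless graph gives $k$-means, and a path gives sequence segmentation. In this setting the best partition for given centroids can be found with minimum cuts. For fixed $k$ and $d$, both extreme cases and both steps of the usual alternating algorithm are thus polynomial. Is the problem itself polynomial?

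The answer is given in Table 1. Under the Exponential Time Hypothesis (ETH), the quasi-polynomial cases are neither polynomial nor **NP**-hard.

**Table 1.** Complexity of DAG-SEG for fixed $k$ and $d$. "Quasi-polynomial" stands for an $L^{O(\log L)}$ algorithm together with an ETH lower bound that excludes time $L^{o(\log L/\log\log L)}$.

| | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|
| $d=1$ | polynomial (Thm. 4) | quasi-polynomial (Thms. 3, 5) | **NP**-hard (Thm. 2) |
| $d\ge2$ | quasi-polynomial (Thms. 3, 5) | **NP**-hard (Thm. 2) | **NP**-hard (Thm. 2) |

The boundary has a simple informal explanation. Segmentations can be combined by taking unions and intersections of their first groups, or of their last groups, and this restricts where those two centroids can lie. The inner centroids have $(k-2)d$ coordinates, on which the total feature sum and the optimal cost impose $d+1$ equations. The problem becomes **NP**-hard as soon as one degree of freedom is left.

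Section 2 defines the problem and Section 3 discusses earlier work. Section 4 gives the single algorithm behind all our upper bounds. We prove the lower bounds in Section 5, analyze the running time in Section 6, and conclude in Section 7.

## 2 Preliminary notation and problem definition

Throughout, $k\ge3$ and $d\ge1$ are constants. We are given a directed acyclic graph $G=(V,E)$ with $n\ge k$ vertices and features $a:V\to\mathbb Z^d$. The coordinates are written in binary and lie in $[-W,W]$, where $W\ge2$. The input length is $L$.

A *segmentation* is a surjection $f:V\to[k]$ with $f(u)\le f(v)$ for every $(u,v)\in E$. Its $i$th group $S_i(f)=f^{-1}(i)$ has size $n_i(f)$ and centroid $\mu_i(f)$. Groups $2,\dots,k-1$ are *inner*. For $\nu=(\nu_1,\dots,\nu_k)\in(\mathbb R^d)^k$ we write $|\nu|=\max_i\|\nu_i\|$ and
$$q(f,\nu)=\sum_{v\in V}\|a(v)-\nu_{f(v)}\|^2,\qquad q(f)=q(f,\mu(f)).$$

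**Problem 1 (DAG-SEG).** Given $G$ and $a$, find a segmentation minimizing $q(f)$.

We denote the minimum by $\mathit{OPT}$. Define the residuals
$$B_i(f,\nu)=\sum_{v\in S_i(f)}(a(v)-\nu_i)=n_i(\mu_i-\nu_i).$$
We omit arguments that are clear from the context. The standard variance decomposition gives
$$q(f,\nu)=q(f)+\sum_i n_i\|\mu_i-\nu_i\|^2=q(f)+\sum_i\frac{\|B_i\|^2}{n_i},\tag{1}$$
$$q(f)=\sum_v\|a(v)\|^2-\sum_i n_i\|\mu_i\|^2.\tag{2}$$

## 3 Related work

**Directed graph segmentation.** The closest work is [8]. Its hardness proofs use finite penalties or an unbounded number of groups, and its exact solver is a mixed-integer program. It also points out that isotonic regression applies if the centroids are required to increase. We impose no such requirement, and we know of no earlier classification of DAG-SEG for fixed $k$ and $d$.

**Exact clustering.** Inaba, Katoh and Imai [6] enumerate all partitions that are optimal for some centroids. See [13] for recent progress on the exponent. Their argument needs each point to go to its nearest centroid, which order constraints prevent.

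**Parametric cuts.** Carstensen [2] showed that a parametric minimum cut can have exponentially many breakpoints. Eppstein [3] gave polynomial algorithms for parametric closure on several classes of partial orders and asked about hardness in general. Klimm, Lippke and Warode [7] recently proved **NP**-hardness of a contract design problem built on directed cut functions, whose response curve has exponentially many breakpoints.

Our reduction uses Matsui's idea [10] of comparing the square of a geometrically weighted sum with its linearization, and product variables in the style of Sherali and Adams [12]. The additional difficulty is that Eq. 2 involves group sizes, which change with the solution.

**Branch and bound.** Searching over model parameters with bounds computed by minimum cuts is an established technique; see Lempitsky, Blake and Rother [9]. Our algorithm is of this kind. Our contribution is its worst-case analysis.

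## 4 Branch-and-bound approach

We first record that the partition step is easy.

**Lemma 1.** Given rational $\nu$, a segmentation $f_\nu$ minimizing $q(f,\nu)$ can be found in polynomial time.

*Proof.* Try all tuples of distinct vertices $v_1,\dots,v_k$ and require $f(v_i)=i$. In the Boolean variables $[f(v)\ge j]$ the cost is affine, and every constraint is an implication or fixes a variable. This is a minimum-weight closure problem, which reduces to a minimum cut [11]. ∎

**Algorithm 1 (REFINE).** Start with $w=W$ and the single cube $[-W,W]^{kd}$, and repeat the following.

1. Compute $f_\nu$ for the center $\nu$ of every cube. Let $U$ be the smallest $q(f_\nu)$ seen so far.
2. If $ndw^2<n^{-2k}$, return a segmentation attaining $U$.
3. Discard the cubes with $q(f_\nu,\nu)>U+ndw^2$.
4. Split each remaining cube into $2^{kd}$ equal cubes, and halve $w$.

Call $f$ *$\epsilon$-good* if $q(f)\le \mathit{OPT}+\epsilon^2$. The *spread* of a family of segmentations is the maximum of $|\mu(f)-\mu(g)|$ over its members. Let $M(\epsilon)$ be the least number of families of spread at most $\epsilon$ that cover all $\epsilon$-good segmentations.

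**Theorem 1.** REFINE solves DAG-SEG in time $L^{O(1)}\max_{\epsilon\ge n^{-k}}M(\epsilon)$.

*Proof.* By Eq. 1, a cube containing the centroids of an optimal segmentation has $q(f_\nu,\nu)\le \mathit{OPT}+ndw^2$. Such a cube is never discarded, so $U\le \mathit{OPT}+ndw^2$ in every round. By Eq. 2, costs are rationals with denominator at most $n^k$, so distinct costs differ by at least $n^{-2k}$. Hence the output is optimal.

There are $O(\log nW)$ rounds. In any round but the last, put $\epsilon=w\sqrt{2nd}\ge n^{-k}$. A surviving center has $q(f_\nu,\nu)\le \mathit{OPT}+\epsilon^2$. By Eq. 1, $f_\nu$ is $\epsilon$-good and $|\nu-\mu(f_\nu)|\le\epsilon$. Surviving centers whose segmentations lie in one family of spread $\epsilon$ are therefore within $3\epsilon$ of each other. They lie on a grid of step $2w$, so there are $n^{O(1)}$ of them. ∎

## 5 Computational complexity

**Theorem 2.** DAG-SEG is **NP**-hard for all fixed $k,d$ with $(k-3)d\ge2$.

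**Theorem 3.** Let $k=3$ and $d\ge2$, or $k=4$ and $d=1$. If ETH holds, DAG-SEG has no algorithm running in time $L^{o(\log L/\log\log L)}$.

We reduce from maximum independent set. This problem is **NP**-hard, and under ETH [4] it cannot be solved in time $2^{o(N)}$ on $N$-vertex graphs [5]. Both theorems use the same construction, which rests on two lemmas.

**Encoding sign vectors.** Let $p$ divide $N$, and split $[N]$ into consecutive *blocks* of $p$ indices. A *term* is a partial map $m:[N]\to\{+1,-1\}$ defined on at most two indices of each block. The number of terms, including the empty one, is
$$J=(2p^2+1)^{N/p}.$$

A 0/1 vector $z$ indexed by terms is *closed* if $z_m\le z_{m'}$ whenever $m'$ is a restriction of $m$. It is *pure* if it is the indicator of the terms that are restrictions of a single vector in $\{\pm1\}^N$. Pure vectors are closed.

We write $z_u^+$ for the entry of the term $u\mapsto+1$, and $z_{uv}^{+-}$ for the entry of $(u\mapsto+1,\ v\mapsto-1)$, and similarly for other signs. Put
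$$s_u=z_u^+-z_u^-,\qquad X(z)=\sum_u10^us_u,\qquad C(z)=\sum_mz_m.$$
The next lemma linearizes $X^2$ and $CX$ simultaneously.

**Lemma 2.** There are explicit affine functions $\Lambda$ and $Y$ such that, with $\Gamma=\Lambda-X^2$, every closed $z$ satisfies:

(a) $\Gamma=0$ if $z$ is pure, and $\Gamma\ge1/J$ otherwise;

(b) $(Y-CX)^2\le4J^5\,100^p\,\Gamma$.

*Proof.* Let
$$Q=\sum_v100^v+2\sum_{u<v}10^{u+v}\left(z_u^++z_u^--2z_{uv}^{+-}-2z_{uv}^{-+}\right).$$
If $s_v=1$, then $z_{uv}^{+-}=0$ and $z_{uv}^{-+}\le z_u^-$, so the bracket is at least $s_us_v$. The case $s_v=-1$ is symmetric. If $s_v=0$, the bracket is at least $-2$. Since $4\sum_{u<v}10^{u+v}<\frac12100^v$, we obtain
$$Q-X^2\ge\tfrac12\sum_{v:\,s_v=0}100^v.$$
For pure $z$ we have $Q=X^2$.

Next, let $D_v=\sum_m(z_m-z_{m^+}-z_{m^-})$. The sum is over terms $m$ with domain in $[v-1]$ that can be extended to $v$, and $m^\pm$ are the two extensions. Each summand is at least $-1$, and is nonnegative if $s_v\ne0$. Define
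$$\Lambda=Q+\frac1{4J}\sum_v100^vD_v.$$
Call $v$ *faulty* if $s_v=0$ or $D_v\ne0$. An index with $s_v=0$ contributes at least $(\frac12-\frac14)100^v$ to our lower bound on $\Gamma$. Any other index contributes $100^vD_v/4J$, where $D_v$ is a nonnegative integer. Hence
$$\Gamma\ge\frac1{4J}\sum_{v\text{ faulty}}100^v.\tag{3}$$

Let $t$ be the last index of the last block containing a faulty index, with $t=0$ if there is none. For $v>t$ every summand of $D_v$ vanishes. So extending a term by the sign $s_v$ preserves its entry, while the opposite sign gives 0. Removing indices from the top, we obtain
$$z_m=z_{m|_{[t]}}\cdot[\,m\text{ agrees with }s\text{ above }t\,].\tag{4}$$
If $t=0$, then $z_\emptyset=1$ by closedness, and $z$ is pure. Thus every other closed vector has a faulty index. Pure vectors have $D_v=0$ for all $v$. Together with Eq. 3, this proves (a).

Let $\kappa=(1+p+\binom p2)/p$ and
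$$Y=\kappa\sum_mz_m\sum_{u\in\operatorname{dom}m}10^um(u).$$
By Eq. 4, a term with $z_m=1$ consists of such a term within $[t]$ and a free choice of at most two indices in each later block. For $u>t$, exactly a fraction $1/\kappa$ of these terms contain $u$, all with sign $s_u$. The contribution of $u$ to $Y-CX$ is therefore zero.

An index $u\le t$ contributes at most $(\kappa+1)J10^u\le3J^210^u$ in absolute value. So $Y=CX$ if $t=0$. Otherwise $|Y-CX|\le J^210^{v+p}$, where $v$ is the largest faulty index. Now Eq. 3 gives (b). ∎

**The graph.** Let $k\in\{3,4,5\}$ and $P\ge10^7J^3$. We first assign *base features*. These lie on the first coordinate axis, and we treat them as integers. Put $\theta_1=\theta_k=0$ and $\theta_i=i$ for inner $i$, and let $\Theta=\sum_i\theta_i$. The graph has three parts.

- An *anchor path* consists of $k$ consecutive runs of $P$ vertices. Run $i$ has feature $\theta_i$.
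- For each term $m$ there is a path
$$x_{m,2}\to\dots\to x_{m,k-1}\to b_m\to y_{m,2}\to\dots\to y_{m,k-1}.$$
Both $x_{m,i}$ and $y_{m,i}$ have feature $\theta_i$, and $b_m$ has feature $-\Theta$.
- There is an edge $b_m\to b_{m'}$ whenever $m'$ is a proper restriction of $m$.

This graph is acyclic. For a 0/1 vector $z$, define $f_z$ by placing run $i$ in $S_i$ and placing the path of $m$ as follows.

- If $z_m=0$, then $b_m$ and all $x_{m,i}$ go to $S_1$, and $y_{m,i}$ goes to $S_i$.
- If $z_m=1$, then $x_{m,i}$ goes to $S_i$, and $b_m$ and all $y_{m,i}$ go to $S_k$.

The map $f_z$ is a segmentation exactly when $z$ is closed. Its centroids are $\theta$, and its group sizes are
$$n_1=P+(k-1)(J-C),\qquad n_i=P+J\ \ (i\text{ inner}),\qquad n_k=P+(k-1)C.$$

**Lemma 3.** With base features, every $f_z$ costs $q_0=J(\Theta^2+\sum_i\theta_i^2)$. Every other segmentation costs at least $q_0+\frac12$.

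*Proof.* First consider $q(f,\theta)$. If $b_m\in S_1$, then all $x_{m,i}$ are in $S_1$. The path of $m$ then costs at least $\Theta^2+\sum\theta_i^2$, with equality exactly when each $y_{m,i}$ is in $S_i$. The case $b_m\in S_k$ is symmetric. In an inner group, $b_m$ alone costs at least $(\Theta+2)^2$, which is larger because $\sum\theta_i^2\le4\Theta$. The anchor path costs zero only if each run $i$ lies in $S_i$. By integrality, $q(f,\theta)\ge q_0+1$ unless $f$ is some $f_z$.

Suppose that $f$ is not of this form and $q(f)<q_0+\frac12$. As $q_0\le110J$, each run $i$ contains a vertex $u_i$ whose distance from its centroid is at most
$$\zeta=\sqrt{111J/P}\le\frac1{222J}.$$
Consecutive $\theta_i$ differ by at least 1, so $f(u_1)<\dots<f(u_k)$. Hence $f(u_i)=i$ and $|\mu_i-\theta_i|\le\zeta$. Eq. 1 and integrality give
$$q(f,\theta)-q(f)\le\zeta\sum_i|B_i(f,\theta)|\le\zeta\sum_v|a(v)-\theta_{f(v)}|\le\zeta\,q(f,\theta).$$
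Thus $q(f)\ge(1-\zeta)(q_0+1)\ge q_0+\frac12$, a contradiction. ∎

*Proof of Theorems 2 and 3.* Zero coordinates increase $d$. An isolated vertex with a sufficiently distant feature must form its own group, and so increases $k$ by one. It therefore suffices to treat the four cases below, where $e_1,e_2$ are unit coordinate vectors.

| $(k,d)$ | $\omega_2,\dots,\omega_{k-1}$ | $\omega=-\sum_i\omega_i$ | $P$ |
|---|---|---|---|
| $(4,2)$ | $e_2,\,-e_2$ | $0$ | $10^7J^3$ |
| $(5,1)$ | $1,\,-2,\,1$ | $0$ | $10^7J^3$ |
| $(3,2)$ | $-e_2$ | $e_2$ | $10^{7+p}J^3$ |
| $(4,1)$ | $-3,\,2$ | $1$ | $10^{7+p}J^3$ |

In each case $\sum_i\langle\theta_ie_1,\omega_i\rangle=0$.

By perturbing the features we can make the residuals $B_i(f_z,\theta)$ equal to any affine functions of $z$ that sum to zero. Indeed, if the desired coefficients of $z_m$ are $c_1,\dots,c_k$, add $c_i$ to the feature of $x_{m,i}$ and $c_k$ to that of $b_m$. Switching $z_m$ from 0 to 1 then changes $B_i$ by $c_i$ for $i\ge2$, and changes $B_1$ by $-\sum_{i\ge2}c_i=c_1$. The constant terms are set by perturbing one anchor vertex in each run.

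Let $H$ be a graph on $[N]$ with independence number $\alpha$, and put
$$I(z)=\sum_uz_u^+-\sum_{uv\in E(H)}z_{uv}^{++}.$$
We always have $I\le N$, and the maximum of $I$ over pure vectors is $\alpha$. Write $n_o=n_1+n_k$, which does not depend on $z$, and set
$$\gamma=\frac{\sum_i\|\omega_i\|^2}{P+J}+\frac{\|\omega\|^2}{n_o}\ge\frac1{2P},\qquad \tau=-\frac\gamma4\Big(\Lambda-\frac I{4NJ}\Big).$$
For a small $\eta>0$, prescribe
$$B_i=\eta X\omega_i\ \ (i\text{ inner}),\qquad B_k=\eta\,\frac{PX+(k-1)Y}{n_o}\,\omega,\qquad B_1=\eta X\omega-B_k,$$
and then add $\eta^2\tau e_1$ to $B_2$ and subtract it from $B_1$.

Let $\xi=(k-1)(Y-CX)/n_o$. Up to order $\eta^2$, we have $B_k=\eta(n_kX/n_o+\xi)\omega$ and $B_1=\eta(n_1X/n_o-\xi)\omega$. The cross terms cancel in the sum of squares, leaving
$$\sum_i\frac{\|B_i\|^2}{n_i}=\gamma\eta^2(X^2+\Psi)+O(\eta^3),\qquad \Psi=\frac{\|\omega\|^2\xi^2}{\gamma}\Big(\frac1{n_1}+\frac1{n_k}\Big).$$
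If $\omega=0$, then $\Psi=0$. Otherwise $k\le4$, and Lemma 2(b) gives $0\le\Psi\le9(Y-CX)^2/P^2\le\Gamma/2$.

Substitute $\mu_i=\theta_ie_1+B_i/n_i$ into Eq. 2. The sum $\sum n_i\theta_i^2$ is independent of $z$, and $\sum\langle\theta_ie_1,B_i\rangle=2\eta^2\tau$. Therefore
$$q(f_z)=\text{const}+\gamma\eta^2\Big(\Gamma-\Psi-\frac I{4NJ}\Big)+O(\eta^3).\tag{5}$$
By Lemma 2(a), the bracket equals $-I/4NJ$ for pure $z$. For every other closed $z$ it is at least $\frac1{2J}-\frac1{4J}>0$.

All coefficients, and the constant hidden in Eq. 5, are bounded by $(2^NP)^{O(1)}$. Choose $\eta=(2^NP)^{-c}$ for a sufficiently large constant $c$. The perturbation then changes the cost of every segmentation by less than $\frac14$, so by Lemma 3 every optimum has the form $f_z$. The remainder in Eq. 5 is less than $\gamma\eta^2/8NJ$ in absolute value, so this $z$ is pure and $I(z)=\alpha$. After clearing denominators, the features are integers with $O(N+\log P)$ bits. The instance has size polynomial in $P$ and $N$, and is built in time polynomial in them.

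For the first two cases take $p=N$. Then $J=2N^2+1$, and the reduction is polynomial. This proves Theorem 2.

For the last two take $p=\lceil\sqrt{N\log N}\rceil$, padding $H$ with isolated vertices so that $p$ divides $N$. Both $J$ and $10^p$ are $2^{O(\sqrt{N\log N})}$, and hence so is $L$. A running time of $L^{o(\log L/\log\log L)}$ would be $2^{o(N)}$. This proves Theorem 3. ∎

Features of superpolynomial magnitude are necessary here. Applying Lemma 1 to all centroids with denominators at most $n$ solves the problem in time $(nW)^{O(1)}$.

## 6 Special cases solvable in polynomial or quasi-polynomial time

**Theorem 4.** For $(k,d)=(3,1)$, REFINE runs in polynomial time.

**Theorem 5.** If $(k-3)d\le1$, REFINE runs in time $(n\log W)^{O(\log n)}$.

By Theorem 1 it suffices to bound $M(\epsilon)$ for $\epsilon\ge n^{-k}$. Fix an ordering of $V$. The *type* of a segmentation records the size and the first vertex of each group. For $k=4$, $d=1$ it also records whether $\mu_2\le\mu_3$. There are at most $2n^{2k}$ types, so we may treat them separately.

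In this section a *family* is a set of $\epsilon$-good segmentations of one type, and $K=48n^4$. We begin with two lemmas used for both theorems. Write $\vee$ and $\wedge$ for pointwise maximum and minimum.

**Lemma 4.** Let $\mathcal F$ be a family of spread $r$, let $f\in\mathcal F$, and put $\nu=\mu(f)$. Let $g$ be given by a formula in $\vee,\wedge$ with $\ell$ occurrences of members of $\mathcal F$. Then $g$ is a segmentation, and
$$0\le q(g,\nu)-\mathit{OPT}\le\ell n(r+\epsilon)^2,\qquad \sum_i\|B_i(g,\nu)\|\le\sqrt\ell\,n(r+\epsilon).$$

*Proof.* Both operations preserve the edge constraints. They also keep each recorded vertex in its group, so no group becomes empty.

The excess $h(g)=q(g,\nu)-\mathit{OPT}$ is nonnegative on segmentations. By Eq. 1 it is at most $\epsilon^2+nr^2$ on $\mathcal F$. Since $q(\cdot,\nu)$ is a sum over vertices,
$$h(g\vee g')+h(g\wedge g')=h(g)+h(g').$$
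Each term on the left is thus at most the right side, and induction gives the first bound. Eq. 1 gives $\sum_i\|B_i\|^2/n_i\le h(g)$, and Cauchy–Schwarz gives the second. ∎

**Lemma 5.** Let $\mathcal F$ be a family, and let $\rho:\mathcal F\to[0,2W\sqrt d]$ satisfy
$$|\mu(f)-\mu(g)|\le K(\rho(f)+\rho(g)+\epsilon)\quad\text{for all }f,g\in\mathcal F.$$
Then $\mathcal F$ splits into $n^{O(1)}\log W$ parts such that each part, with spread $r$, satisfies either $r\le\epsilon$ or $\rho(f)>K(r+\epsilon)$ for all its members $f$.

*Proof.* Form one class with $\rho\le t$ for $t=2K\epsilon$, and classes with $t<\rho\le2t$ for $t=2^jK\epsilon$, $j\ge1$. There are $O(\log nW)$ nonempty classes, each of spread at most $5Kt$. A grid splits each class into $K^{O(1)}$ parts of spread at most $t/2K$. In the first class this is $\epsilon$. In the others, $K(r+\epsilon)\le t<\rho(f)$. ∎

### 6.1 Three groups and one feature

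Let $\delta(f)=\min_{i\ne j}|\mu_i(f)-\mu_j(f)|$. Two good segmentations can have close centroids only if $\delta$ is small.

**Lemma 6.** Let $(k,d)=(3,1)$. If a family of spread $r$ has at least two members, then each member $f$ has $\delta(f)\le10n(r+\epsilon)$.

*Proof.* Take another member $f'$, and put $g=f\vee f'$, $\nu=\mu(f)$ and $x=r+\epsilon$. Since $f$ and $f'$ have equal group sizes, $f'$ exceeds $f$ somewhere. Thus $\sum_vg(v)>\sum_vf(v)$, and $n_i(g)\ne n_i(f)$ for some $i$.

Let $\pi$ be the monic quadratic whose roots are the two values $\nu_j$ with $j\ne i$. Compute $\sum_v\pi(a(v))$ twice, expanding each summand first around $\nu_{f(v)}$ and then around $\nu_{g(v)}$. Since $B_j(f,\nu)=0$, this gives
$$(n_i(f)-n_i(g))\,\pi(\nu_i)=\sum_j\pi'(\nu_j)B_j(g,\nu)+q(g,\nu)-q(f,\nu).$$
Let $D$ be the diameter of $\{\nu_1,\nu_2,\nu_3\}$. Then $|\pi(\nu_i)|\ge\delta D/2$ and $|\pi'(\nu_j)|\le2D$. Lemma 4 yields
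$$\delta D/2\le2\sqrt2\,Dnx+2nx^2.$$
If $D>x$, this gives $\delta\le10nx$. Otherwise $\delta\le D\le x$. ∎

*Proof of Theorem 4.* Fix a type. For the analysis, translate the features to have sum zero. The centroid vectors then lie in the plane $\sum n_iy_i=0$, which we equip with the norm $\|y\|_*^2=\sum n_iy_i^2\ge|y|^2$. Put $R^2=\sum_va(v)^2-\mathit{OPT}$. By Eq. 2, every $\epsilon$-good $f$ has $R-\epsilon\le\|\mu(f)\|_*\le R$.

Let $Z$ consist of the at most six points of the plane that have norm $R$ and two equal coordinates. Replace the two closest coordinates of $\mu(f)$ by their weighted mean. This stays in the plane and moves the point by at most $\sqrt n\,\delta(f)$. Sliding along the line where these coordinates agree, we reach $Z$ within a further $\sqrt n\,\delta(f)+\epsilon$.

Group the segmentations by their nearest point of $Z$. Each group satisfies the hypothesis of Lemma 5 with $\rho=\delta$. By Lemma 6, a part with $\delta>K(r+\epsilon)$ is a singleton. So all parts have spread at most $\epsilon$, and $M(\epsilon)\le n^{O(1)}\log W$. ∎

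### 6.2 The case $(k-3)d\le1$

We first show that the two outer centroids determine the others.

**Lemma 7.** Assume $(k-3)d\le1$. Let $f,g$ belong to one family, and put $\Delta_i=\mu_i(g)-\mu_i(f)$ and $\beta=\max(\|\Delta_1\|,\|\Delta_k\|)$. Then $|\Delta|\le K(\beta+\epsilon)$.

*Proof.* For $k=3$, this follows from $\sum n_i\Delta_i=0$.

Let $k=4$ and $d=1$, and put $\sigma^2=\mathit{OPT}+\epsilon^2$. Every feature is within $\sigma$ of its centroid in both $f$ and $g$. The recorded vertices give $|\Delta_i|\le2\sigma$. If $\mathit{OPT}\le8n^2\epsilon^2$, then $\sigma\le3n\epsilon$ and we are done. Assume otherwise.

We claim that the inner centroids are separated. Merging groups 2 and 3 of $f$ raises the cost by at most $n(\mu_3-\mu_2)^2$. The resulting three groups cost at least $\mathit{OPT}$, so one of them has a feature at distance at least $\sqrt{\mathit{OPT}/n}$ from its centroid.

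Order that group topologically. The prefix ending just before this vertex, or the one ending at it, has centered feature sum at least $\frac12\sqrt{\mathit{OPT}/n}$ in absolute value. This prefix is nonempty and proper. Splitting it off gives a segmentation into four groups and, by Eq. 1, saves at least $\mathit{OPT}/4n^2$. Hence
$$n(\mu_3-\mu_2)^2\ge\frac{\mathit{OPT}}{4n^2}-\epsilon^2\ge\frac{\sigma^2}{16n^2}.$$
The same holds for $g$, and the sign of $\mu_3-\mu_2$ is part of the type. The midpoints $c_i=(\mu_i(f)+\mu_i(g))/2$ therefore satisfy $|c_3-c_2|\ge\sigma/4n^2$.

Link $i$ and $j$ if $S_i(f)\cap S_j(g)\ne\emptyset$. Linked indices have $|c_i-c_j|\le4\sigma$, so midpoints in one connected component differ by at most $12\sigma$. The groups of a component cover the same vertices in $f$ and $g$. Thus $\sum n_i\Delta_i=0$ over each component. If 2 and 3 are in different components, it follows that $|\Delta_2|,|\Delta_3|\le n\beta$.

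Otherwise, Eq. 2 gives
$$\Big|\sum_in_i\Delta_ic_i\Big|=\tfrac12|q(f)-q(g)|\le\epsilon^2/2.$$
This sum is unchanged if we subtract a constant from the $c_i$ within a component. Subtract $c_2$ in the component of 2 and 3, and in every other component subtract one of its own midpoints. We obtain
$$|\Delta_3|\,\frac\sigma{4n^2}\le12\sigma n\beta+\epsilon^2/2.$$
As $\epsilon\le\sigma$, this gives $|\Delta_3|\le48n^3(\beta+\epsilon)$. Finally, $|\Delta_2|\le n\max(\beta,|\Delta_3|)$. ∎

Let $i\in\{1,k\}$. Consider the vertices that lie in $S_i(f)$ for some but not all members $f$ of a family. Group them according to the set of members for which they do. We call the resulting classes the *$i$-atoms* of the family.

**Lemma 8.** In a family of spread $r$, the mean feature of every $i$-atom is within $K(r+\epsilon)$ of $\mu_i(f)$, for every member $f$.

*Proof.* Let $i=k$. For $i=1$, exchange $\vee$ and $\wedge$ below. Let $T$ be an atom. Let $A$ be the intersection of the members' last groups that contain $T$, and let $A'$ be the union of those that avoid $T$. Then $A\setminus A'=T$. Each of $A$ and $A'$ can be formed from at most $n$ members.

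On last groups, $\vee$ acts as union and $\wedge$ as intersection. So there are formulas $g$ and $g'$, with at most $n$ and $2n$ occurrences, such that $S_k(g)=A'$ and $S_k(g')=A'\cup T$. With $\nu=\mu(f)$, Lemma 4 gives
$$\Big\|\sum_{v\in T}(a(v)-\nu_k)\Big\|=\|B_k(g',\nu)-B_k(g,\nu)\|\le3n^{3/2}(r+\epsilon).$$
Dividing by $|T|\ge1$ proves the claim. ∎

*Proof of Theorem 5.* We split a family $\mathcal F$ recursively until every part has spread at most $\epsilon$.

For $i\in\{1,k\}$, let $Z_i$ be the set of means of the $i$-atoms of $\mathcal F$. If there are no $i$-atoms, all members have the same $i$th group, and we let $Z_i$ consist of its centroid. Define
$$\rho(f)=\max_{i\in\{1,k\}}\operatorname{dist}(\mu_i(f),Z_i).$$
Group the members by their nearest points in $Z_1$ and $Z_k$ and by an index $i$ attaining the maximum. There are at most $2n^2$ groups. Within each group we have $\beta\le\rho(f)+\rho(g)$ in Lemma 7, so Lemma 5 applies. In total, $\mathcal F$ splits into $n^{O(1)}\log W$ parts.

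Consider a part of spread $r>\epsilon$, with maximizing index $i$. Its members satisfy
$$\operatorname{dist}(\mu_i(f),Z_i)>K(r+\epsilon).$$
In particular, $\mathcal F$ has at least one $i$-atom. By Lemma 8, no $i$-atom of the part has its mean in $Z_i$, so none is an atom of $\mathcal F$. But every atom of the part is a union of atoms of $\mathcal F$, so each $i$-atom now contains at least two old ones. The number of $i$-atoms has thus at least halved, and the number of atoms for the other index has not increased.

Both numbers start at most $n$, so the recursion has depth $O(\log n)$. Consequently $M(\epsilon)\le(n\log W)^{O(\log n)}$, and Theorem 1 completes the proof. ∎

## 7 Concluding remarks

We classified exact least-squares segmentation of an acyclic graph for all fixed $k\ge3$ and $d$. Although its partition step and its two classical special cases are polynomial, under ETH the problem is polynomial only for three groups and one feature. One branch-and-bound algorithm gives all the upper bounds.

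In the intermediate cases, a factor of $\log\log L$ remains between the exponents of our upper and lower bounds. The analysis guarantees that each refinement halves a number of atoms, whereas each block of our construction multiplies the number of terms by a polylogarithmic factor. We do not know which rate is correct. Our hard instances also have many edges between the vertices $b_m$, so they leave open the case of trees, which arises for discussion threads.
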